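# The Exact Scope of Factorisation for the Independent Natural Extension on Finite Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** For finitely many finite-valued variables, we determine all gambles on which the independent natural extension equals the strong product for every choice of marginal lower previsions. They are the *saddle-free* gambles, defined by a condition on two variables at a time. Combined with associativity, this yields a necessary and sufficient condition for the independent natural extension to factorise, for all marginals, over a multi-affine function of gambles on disjoint groups of variables. The strong factorisation theorem of De Cooman, Miranda and Zaffalon is the special case of a product of two gambles, one of them non-negative. Already for three binary variables, the result gives values that no iterated lower prevision attains. We also prove that every strongly factorising coherent lower prevision on a finite product space is many-to-many independent, without any positivity assumption.

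**Key words:** Epistemic independence, independent natural extension, strong product, factorisation, multi-affine polynomial.

## 1 Motivation

There are two standard ways of combining coherent lower previsions $\underline P_n$, $n\in N$, into an independent joint model. The *strong product* $\underline S_N$ is a lower envelope of products of mass functions. The *independent natural extension* $\underline E_N$ is the most conservative model under which the variables are irrelevant to each other. We always have $\underline E_N\le\underline S_N$, and the inequality can be strict [10, Sec. 9.3.4].

The central result of De Cooman, Miranda and Zaffalon [5] is that $\underline E_N$, besides being associative and compatible with marginalisation, is *strongly factorising*:
$$\underline E_N(fg)=\underline E_N(f\underline E_N(g))$$
whenever $f\ge0$ and $g$ depend on disjoint groups of variables. The journal version [6] adds the corresponding rule for sums, and [4] treats sets of desirable gambles. The closest earlier result we know is that of De Bock [3, Thm. 21]. It covers two variables on arbitrary spaces, under a measurability condition, and unites the sum and product rules. On finite spaces it reads
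$$\underline E_{\{1,2\}}(a+fg)=\underline P_1(a+f\underline P_2(g)),\tag{1}$$
where $a$ and $f\ge0$ depend on the first variable and $g$ on the second.

These are sufficient conditions for $\underline E_N$ to be computable as if the groups were strongly independent. We ask for which gambles this is so, and give a complete answer for any finite number of finite-valued variables.

Sec. 2 fixes the notation. In Sec. 3 we introduce saddle-free gambles, and show that for two variables they are precisely those in Eq. (1), up to the order of the variables. Sec. 4 contains the main work: at every strictly positive product of mass functions, a centred saddle-free gamble is a combination of its one-variable main effects with non-negative gambles as coefficients.

In Sec. 5 we deduce that $\underline E_N(h)=\underline S_N(h)$ for all marginals if and only if $h$ is saddle-free. Thus Eq. (1) is the whole story for two variables. For three variables it is not, because there need not be any variable, or group of variables, that can be eliminated first. In Sec. 6 we answer a question raised in [5], by removing the positivity assumption from its Thm. 7.

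Some ingredients come from other fields. Our conditioning arguments resemble the usual proof of Harris's inequality [7]. Splitting multi-affine polynomials into factors on disjoint sets of variables is a standard tool in algebraic complexity [9]. The pairwise condition in Prop. 2 and the cyclic pattern in Example 1 have analogues, which guided us, in the theory of processes without a fixed causal order [1,2]. No results from these four papers are needed. We assume familiarity with the basics of coherent lower previsions [10].

## 2 Set-up and Basic Notation

Let $N$ be a non-empty finite set, and let each variable $X_n$, $n\in N$, take values in a finite set $\mathscr X_n$ with at least two elements. For $I\subseteq N$, put $\mathscr X_I:=\times_{i\in I}\mathscr X_i$, and let $\mathscr L(\mathscr X_I)$ be the set of gambles (real functions) on $\mathscr X_I$. Gambles are identified with their cylindrical extensions. The subscripts $-i$ and $-ij$ stand for $N\setminus\{i\}$ and $N\setminus\{i,j\}$.

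We write $\Delta_n$ for the simplex of mass functions on $\mathscr X_n$, and $\Delta_n^\circ$ for the strictly positive ones. The sets $\Delta_I$ and $\Delta_I^\circ$ are their Cartesian products over $I$. For any real functions $r_i$ on $\mathscr X_i$, $i\in I$, put
$$h(r_I,\cdot):=\sum_{x_I\in\mathscr X_I}h(x_I,\cdot)\prod_{i\in I}r_i(x_i).$$
So for $p\in\Delta_N$, the number $h(p)$ is the expectation of $h$ under the product of the $p_n$. Values $x_n$ are identified with point masses. We also write $r(g):=\sum_xr(x)g(x)$ for functions $r$ and $g$ on the same set. A mass function on $\{0,1\}$ is identified with the probability of $1$.

Given coherent lower previsions $\underline P_n$ with credal sets $\mathscr M(\underline P_n)\subseteq\Delta_n$, the strong product is
$$\underline S_N(h)=\min\{h(p)\colon p_n\in\mathscr M(\underline P_n),\ n\in N\},$$
and by [5, Thm. 3] the independent natural extension is
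$$\underline E_N(h)=\sup_{g_n\in\mathscr L(\mathscr X_N)}\ \min_{z\in\mathscr X_N}\Big[h(z)-\sum_{n\in N}\big[g_n(z)-\underline P_n(g_n(\cdot,z_{-n}))\big]\Big].$$
A mass function $q$ on $\mathscr X_N$ therefore belongs to $\mathscr M(\underline E_N)$ exactly when all the subtracted gambles have non-negative expectation, that is, when
$$q\big(\varphi[g-\underline P_n(g)]\big)\ge0\quad\text{for all }n\in N,\ g\in\mathscr L(\mathscr X_n),\ 0\le\varphi\in\mathscr L(\mathscr X_{-n}).\tag{2}$$
Equivalently, every section $q(\cdot,x_{-n})$ is a non-negative multiple of an element of $\mathscr M(\underline P_n)$.

We shall also use marginalisation and associativity [5, Thm. 4]: $\underline E_I$ is the $\mathscr X_I$-marginal of $\underline E_N$, and for a partition $N_1,\dots,N_m$ of $N$, $\underline E_N$ is the independent natural extension of $\underline E_{N_1},\dots,\underline E_{N_m}$.

Finally, for $0<\varepsilon<1$ let $(U_\varepsilon h)(x)$ be the expectation of $h$ when each coordinate of $x$ is independently replaced, with probability $\varepsilon$, by a uniformly drawn value. The linear operator $U_\varepsilon$ preserves constants, non-negativity and each space $\mathscr L(\mathscr X_I)$. It satisfies $U_\varepsilon(fg)=(U_\varepsilon f)(U_\varepsilon g)$ for gambles on disjoint groups of variables, and $U_\varepsilon h\to h$ as $\varepsilon\to0$.

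## 3 Saddle-Free Gambles

### 3.1 Basic Definitions

Let $T_n$ be the space of real functions on $\mathscr X_n$ with sum zero. A gamble $g$ on $\mathscr X_n$ defines the linear functional $[g]\colon u\mapsto u(g)$ on $T_n$, which determines $g$ up to a constant. The gradient of $p\mapsto h(p)$ with respect to $p_n$ is
$$\nabla_nh(p):=[h(\cdot,p_{-n})].$$
It does not depend on $p_n$. The *main effect* of $X_n$ at $p$ is the gamble
$$h_n^p:=h(\cdot,p_{-n})-h(p)\in\mathscr L(\mathscr X_n).$$
It is the unique gamble with $p_n$-expectation zero that represents $\nabla_nh(p)$. Hence, for fixed $p_n$, multiplying a gradient by a number multiplies the main effect by that number.

**Definition 1 (Saddle).** *A gamble $h$ on $\mathscr X_N$ has a* saddle *at $p\in\Delta_N^\circ$ if there are $i\ne j$, $u\in T_i$ and $v\in T_j$ such that*
$$h(u,p_{-i})=0,\qquad h(v,p_{-j})=0,\qquad h(u,v,p_{-ij})\ne0.$$
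*It is* saddle-free *if it has no saddle in $\Delta_N^\circ$.*

**Definition 2 (Type).** *A gamble $f$ on $\mathscr X_i\times\mathscr X_j$ has* type $i\to j$ *if $f=a+bc$ for some $a,b\in\mathscr L(\mathscr X_i)$ with $b\ge0$, and some $c\in\mathscr L(\mathscr X_j)$.*

Vectors *lie on a ray* if they are all non-negative multiples of a single vector. So $f$ has type $i\to j$ exactly when the vectors $[f(x_i,\cdot)]$, $x_i\in\mathscr X_i$, lie on a ray. Lying on a ray is a closed condition: in any inner product, it means that $\langle v,w\rangle=\|v\|\|w\|$ for each pair of the vectors.

### 3.2 The Pairwise Description

**Proposition 1.** *A gamble $f$ on $\mathscr X_1\times\mathscr X_2$ is saddle-free if and only if it has type $1\to2$ or type $2\to1$.*

*Proof.* Let $f=a+bc$ have type $1\to2$. If $p_1\in\Delta_1^\circ$ and $f(p_1,v)=p_1(b)v(c)=0$, then $b=0$ or $v(c)=0$. Hence $f(u,v)=u(b)v(c)=0$, and there is no saddle. The other type is symmetric.

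Conversely, let $f$ be saddle-free. Suppose the bilinear form $f(u,v)$ on $T_1\times T_2$ has rank at least two. Choose $u_1,u_2,v_1,v_2$ with $f(u_k,v_l)=\delta_{kl}$, and fix strictly positive $p_1,p_2$. There are $s^0,t^0\in\mathbb R^2$ such that
$$f(p_1+s_1u_1+s_2u_2,\ p_2+t_1v_1+t_2v_2)=\text{constant}+\langle s+s^0,t+t^0\rangle.$$
Choose small $s,t$ for which $\sigma:=s+s^0$ and $\tau:=t+t^0$ have $\langle\sigma,\tau\rangle\ne0$. Let $\perp$ denote rotation by a right angle. The derivative in $s$ along $\tau^\perp$ and the derivative in $t$ along $\sigma^\perp$ both vanish, while the mixed derivative is $\langle\tau^\perp,\sigma^\perp\rangle\ne0$. This is a saddle.

So the rank is at most one, and $f=a+a'+bc$ with $a,b\in\mathscr L(\mathscr X_1)$ and $a',c\in\mathscr L(\mathscr X_2)$. If $b$ or $c$ is constant, then $f$ has both types. Assume that neither is. Consider the statement
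$$f(p_1,v)=0\ \Rightarrow\ v(c)=0\qquad\text{for all }p_1\in\Delta_1^\circ,\ v\in T_2,$$
and its mirror image with the variables interchanged. Counterexamples to both would together form a saddle, so by symmetry we may assume the displayed statement.

It implies that $[a']+p_1(b)[c]$ is a non-zero multiple of $[c]$ for every $p_1\in\Delta_1^\circ$. Thus $[a']=\gamma[c]$ for some real $\gamma$, and $p_1(b+\gamma)$ never vanishes on $\Delta_1^\circ$. So $b+\gamma$ does not take both signs. Up to a constant, $f=a+(b+\gamma)c$. Changing the signs of both factors if necessary, we see that $f$ has type $1\to2$. $\square$

**Proposition 2.** *A gamble $h$ on $\mathscr X_N$ is saddle-free if and only if $h(\cdot,\cdot,p_{-ij})$ has type $i\to j$ or $j\to i$ for all $i\ne j$ and all $p_{-ij}\in\Delta_{-ij}$. In that case $h(p_I,\cdot)$ is saddle-free for every proper subset $I$ of $N$ and every $p_I\in\Delta_I$.*

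*Proof.* Prop. 1 gives the equivalence with $p_{-ij}$ restricted to $\Delta^\circ_{-ij}$. The condition extends to $\Delta_{-ij}$ because both types are closed. It is clearly inherited by $h(p_I,\cdot)$. $\square$

The type is allowed to vary with both the pair and $p_{-ij}$.

## 4 Decomposition into Main Effects

**Definition 3.** *A gamble $h$* decomposes *at $p\in\Delta_N^\circ$ if*
$$h-h(p)=\sum_{n\in N}\varphi_nh_n^p\quad\text{for some non-negative }\varphi_n\in\mathscr L(\mathscr X_{-n}).\tag{3}$$

**Theorem 1 (Decomposition).** *A saddle-free gamble on $\mathscr X_N$ decomposes at every $p\in\Delta_N^\circ$.*

The proof is by induction on $|N|$. For one variable, take $\varphi_n=1$. For the rest of this section, we assume that $|N|\ge2$ and that the theorem holds for fewer variables, on any finite spaces. Throughout, $h$ is any saddle-free gamble of $|N|$ variables and $p\in\Delta_N^\circ$.

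### 4.1 Reduction Steps

**Lemma 1 (Splitting).** *Let $I,O$ be a partition of $N$ into non-empty sets. Suppose that for each $o\in O$, the vectors $\nabla_oh(x_I,p_O)$, $x_I\in\mathscr X_I$, lie on a ray. Then $h$ decomposes at $p$.*

*Proof.* The gradient $\nabla_oh(p)$ is an average of these vectors with positive weights, so each of them is a non-negative multiple of it. The main effects of $h(x_I,\cdot)$ at $p_O$ are therefore non-negative multiples of the $h_o^p$. The main effects of $h(\cdot,p_O)$ at $p_I$ are the $h_i^p$. Now write
$$h(x_I,x_O)-h(p)=[h(x_I,x_O)-h(x_I,p_O)]+[h(x_I,p_O)-h(p)].$$
By Prop. 2, we can apply the induction hypothesis to the first bracket for each fixed $x_I$, and to the second bracket. This gives Eq. (3). $\square$

**Lemma 2 (Vanishing gradient).** *If $\nabla_jh(p)=0$ for some $j$, then $h$ decomposes at $p$.*

*Proof.* Let $o\ne j$ and $f:=h(\cdot,\cdot,p_{-jo})$. If $f=a+bc$ has type $o\to j$, then $0=\nabla_jh(p)=p_o(b)[c]$. So $b=0$ or $c$ is constant, and $f$ does not depend on $x_j$. By Prop. 2, $f$ therefore has type $j\to o$ in all cases. Apply Lemma 1 with $I=\{j\}$. $\square$

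The next step handles gambles that cannot be split. We move one marginal in both directions until a gradient vanishes or the marginal degenerates, and mix the two resulting decompositions.

**Lemma 3 (Interpolation).** *Let $\mathscr X_i=\{0,1\}$. Suppose that for each $j\ne i$, the vectors $\nabla_jh(t,p_{-i})$, $t\in[0,1]$, lie on a line through the origin. Then $h$ decomposes at $p$.*

*Proof.* By Lemma 2, we may assume that no gradient vanishes at $p$. Let $s\in(0,1)$ be the probability of $1$ under $p_i$. For $j\ne i$ we have $\nabla_jh(t,p_{-i})=\ell_j(t)\nabla_jh(p)$, with $\ell_j$ affine and $\ell_j(s)=1$. Put
$$[\alpha,\beta]:=\{t\in[0,1]\colon \ell_j(t)\ge0\text{ for all }j\ne i\},$$
so that $\alpha<s<\beta$. With $d:=h(1,p_{-i})-h(0,p_{-i})$, we have $h_i^p=d(x_i-s)$ and $h(t,p_{-i})=h(p)+d(t-s)$. For $t\in[0,1]$, define
$$w_t(x_i):=1+\frac{(t-s)(x_i-s)}{s(1-s)},\qquad Z_t:=w_t\,[h-h(t,p_{-i})].$$
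The two values of $w_t$ are $w_t(1)=t/s$ and $w_t(0)=(1-t)/(1-s)$. So $w_t\ge0$ and
$$w_t(x_i)\,(x_i-t)=\frac{t(1-t)}{s(1-s)}\,(x_i-s).\tag{4}$$

Let $K$ be the convex cone of all right-hand sides in Eq. (3). We claim that $Z_t\in K$ for $t\in\{\alpha,\beta\}$.

If $0<t<1$, then some $\ell_j(t)$ is zero. Lemma 2, applied at $(t,p_{-i})$, gives non-negative $\varphi_n\in\mathscr L(\mathscr X_{-n})$ with
$$h-h(t,p_{-i})=\varphi_i\,d(x_i-t)+\sum_{j\ne i}\varphi_j\ell_j(t)h_j^p.$$
Multiplying by $w_t$ and using Eq. (4) gives $Z_t\in K$.

If $t\in\{0,1\}$, then $w_t$ vanishes unless $x_i=t$. The gamble $h(t,\cdot)$ has main effects $\ell_j(t)h_j^p$ at $p_{-i}$, and decomposes there by the induction hypothesis. Again $Z_t\in K$.

Now choose $\theta\in(0,1)$ with $s=\theta\alpha+(1-\theta)\beta$. Then $\theta w_\alpha+(1-\theta)w_\beta=1$, and expanding $Z_\alpha$ and $Z_\beta$ gives
$$h-h(p)=\theta Z_\alpha+(1-\theta)Z_\beta+\frac{\theta(\alpha-s)^2+(1-\theta)(\beta-s)^2}{s(1-s)}\,h_i^p\in K.\qquad\square$$

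Our last reduction replaces a group of variables by one binary variable. It uses an observation that holds for arbitrary gambles.

**Lemma 4.** *If $b\in\mathscr L(\mathscr X_W)$ and $\min b<t<\max b$, there are $r\in\Delta_W^\circ$ and $i\in W$ with $b(r)=t$ and $\nabla_ib(r)\ne0$.*

*Proof.* Take points of $\Delta_W^\circ$ with values below and above $t$, and pass from the first to the second by changing one component at a time. On one of these segments, the affine function $b$ goes from below $t$ to at least $t$. That segment contains the required point. $\square$

**Lemma 5 (Substitution).** *Let $W,R$ be a partition of $N$ into non-empty sets. Suppose $h=a+Fb$, where $a,F\in\mathscr L(\mathscr X_R)$, $F$ is not identically zero, and $b\in\mathscr L(\mathscr X_W)$ has minimum $0$ and maximum $1$. Define $h^*:=a+Fy$ on $\{0,1\}\times\mathscr X_R$. Then $b$ and $h^*$ are saddle-free. If $h^*$ decomposes at $(b(p_W),p_R)$, then $h$ decomposes at $p$.*

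*Proof.* Fixing $x_R$ with $F(x_R)\ne0$ and using Prop. 2 shows that $b$ is saddle-free.

Suppose $h^*$ has a saddle at $(t,r_R)$, and choose $r_W$ and $i$ as in Lemma 4. The identity $h(r)=h^*(b(r_W),r_R)$ holds on all of $\Delta_N$. If the saddle concerns two variables in $R$, it is thus also a saddle of $h$ at $(r_W,r_R)$. If it concerns $y$ and $j\in R$, then $h$ has a saddle there in the variables $i$ and $j$, because $\nabla_ib(r_W)\ne0$. So $h^*$ is saddle-free.

Now let $t:=b(p_W)\in(0,1)$. A decomposition of $h^*$ has the form
$$h^*-h(p)=\varphi\,F(p_R)(y-t)+\sum_{j\in R}\varphi_j(y,\cdot)\,h_j^p,$$
with $0\le\varphi\in\mathscr L(\mathscr X_R)$. Combine the instances $y=0$ and $y=1$ with weights $1-b$ and $b$:
$$h-h(p)=\varphi\,F(p_R)(b-t)+\sum_{j\in R}\big[(1-b)\varphi_j(0,\cdot)+b\varphi_j(1,\cdot)\big]h_j^p.$$
By the induction hypothesis, $b$ decomposes at $p_W$. Inserting this decomposition for $b-t$ gives Eq. (3), since $F(p_R)\,b_i^{p_W}=h_i^p$ for $i\in W$. $\square$

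### 4.2 The Factors of the Gradients

We must show that these reductions always suffice. Choose affine coordinates on each $\Delta_n$, and call them *block $n$*. Gambles then correspond to the real polynomials of degree at most one in each block, which we call *multi-affine*. The *scope* $\operatorname{sc}(F)$ of a polynomial, or of a vector of polynomials, is the set of blocks on which it depends.

A vector of polynomials is *primitive* if its entries have no non-constant common divisor. By unique factorisation, if a vector of polynomials is a multiple of a primitive vector by a rational function, then that function is a polynomial.

If $\nabla_ih$ is not identically zero, write
$$\nabla_ih=\lambda_i\pi_i,$$
where $\lambda_i$ is a polynomial and $\pi_i$ is a primitive vector. By the *factors* of $\nabla_ih$ we mean the *vector factor* $\pi_i$ and the irreducible *scalar factors* of $\lambda_i$, all up to non-zero constants. Degrees in a block add under multiplication. So these factors are multi-affine, and their scopes are pairwise disjoint subsets of $N\setminus\{i\}$.

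**Lemma 6.** *If $k\in\operatorname{sc}(\pi_i)$, then $h(\cdot,\cdot,r_{-ik})$ has type $i\to k$ for every $r_{-ik}\in\Delta_{-ik}$.*

*Proof.* Consider the polynomial vectors $\pi_i(x_k,\cdot)$, $x_k\in\mathscr X_k$. Suppose they span a one-dimensional space over the rational functions. Then they equal $\rho_{x_k}e$, with polynomials $\rho_{x_k}$ and a primitive vector $e$, none of which depends on block $k$. This gives $\pi_i(r)=\big(\sum_{x_k}r_k(x_k)\rho_{x_k}\big)e$. As $\pi_i$ is primitive, the scalar in parentheses is constant, contradicting $k\in\operatorname{sc}(\pi_i)$.

So some $2\times2$ minor of these vectors is a non-zero polynomial. Recall that $\lambda_i$ does not depend on block $k$. On the dense set of $r_{-ik}$ where neither this minor nor $\lambda_i$ vanishes, the vectors $\nabla_ih(x_k,r_{-ik})$ do not lie on a ray. There the type is not $k\to i$, so it is $i\to k$ by Prop. 2. Closedness completes the proof. $\square$

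**Lemma 7.** *Let $F$ be an irreducible multi-affine polynomial with a zero in $\Delta_N^\circ$, and let $j\in\operatorname{sc}(F)$. Then $F(\cdot,r_{-j})$ takes both signs on $\mathscr X_j$ for some $r\in\Delta_N^\circ$.*

*Proof.* Suppose not. Then at every zero $r\in\Delta_N^\circ$ of $F$, the gamble $F(\cdot,r_{-j})$ vanishes identically. Fix $x_j$. The polynomial $Q:=F(x_j,\cdot)$ thus vanishes at all such zeros.

As a gamble, $F$ is non-zero and has expectation zero under a strictly positive mass function, so $\min F<0<\max F$. Lemma 4 gives a zero $r^0\in\Delta_N^\circ$ and a coordinate $t$ with $\partial F/\partial t\ne0$ at $r^0$. Write $F=A+Bt$ and $Q=A'+B't$, where $A,B,A',B'$ do not depend on $t$.

For all values of the other coordinates near those of $r^0$, the choice $t=-A/B$ gives a zero of $F$ in $\Delta_N^\circ$. The polynomial $BQ-B'F$ does not depend on $t$, so it vanishes on an open set, and hence identically. The prime $F$ cannot divide $B$, which is non-zero and does not depend on $t$. Hence $F$ divides $Q$. But $F$ depends on block $j$ and $Q$ does not, so $Q=0$. As $x_j$ was arbitrary, $F=0$, a contradiction. $\square$

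### 4.3 The Induction Step

*Proof of Thm. 1.* By Lemma 2, we may assume that no gradient is identically zero. There are two cases.

**Case A: some $\lambda_i$ has no zero in $\Delta_N^\circ$.** If $\pi_i$ is constant, then all values of $\nabla_ih$ on $\Delta_N$ lie on a ray, and Lemma 1 applies with $O=\{i\}$.

Otherwise put $O:=\operatorname{sc}(\pi_i)$ and $I:=N\setminus O$, so that $i\in I$. Fix $k\in O$. Choose $u\in T_i$ such that the scalar polynomial $\pi_i\cdot u$, obtained by applying $\pi_i$ to $u$, depends on block $k$. For $r_O$ in a dense subset of $\Delta_O^\circ$, the vector $e:=\nabla_k(\pi_i\cdot u)(r_O)$ is non-zero. Fix such an $r_O$.

For any $r_I\in\Delta_I^\circ$, Lemma 6 lets us write $h(\cdot,\cdot,r_{-ik})=a+bc$, of type $i\to k$. Computing the mixed derivative in two ways gives
$$u(b)[c]=\lambda_i(r)\,e\ne0.$$
So $b\neq0$, and $\nabla_kh(r)=r_i(b)[c]$ is a non-zero multiple of $e$. Since $\Delta_I^\circ$ is connected, the sign of this multiple does not depend on $r_I$. By continuity, the vectors $\nabla_kh(x_I,r_O)$, $x_I\in\mathscr X_I$, lie on a ray. By density and closedness, the same is true for $r_O=p_O$. This holds for every $k\in O$, so Lemma 1 applies.

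**Case B: every $\lambda_i$ has a zero in $\Delta_N^\circ$.** Then no $\lambda_i$ is constant. Among all factors of all gradients, choose a factor $F$ whose scope has the largest size. In particular, this scope is non-empty.

*Step 1: comparing two gradients.* Suppose $F$ is a factor of $\nabla_ih$, write $\nabla_ih=FC$, and let $j\in\operatorname{sc}(C)$. Mixed derivatives commute, so $\nabla_jh$ depends on block $i$. Write $\nabla_jh=GC'$, where $G$ is the factor that depends on block $i$. As bilinear forms on $T_i\times T_j$,
$$F\,\nabla_jC=(\nabla_iG)\,C'\ne0,\tag{5}$$
where a product of two vectors means their outer product. Since $i\in\operatorname{sc}(G)\setminus\operatorname{sc}(F)$, the choice of $F$ implies
$$\operatorname{sc}(F)\not\subseteq\operatorname{sc}(G).\tag{6}$$

*Step 2: $F$ is a scalar factor.* Suppose $F=\pi_i$. Then $C=\lambda_i$ is not constant, so there is a $j$ as in Step 1. Choose $v\in T_j$ along which $\lambda_i$ has a non-zero derivative, and insert $v$ in Eq. (5). Put $\tilde G:=G$ if $G$ is scalar, and $\tilde G:=G\cdot v$ otherwise. We find that $\nabla_i\tilde G$ is a multiple of $\pi_i$ by a non-zero rational function. This function is a polynomial because $\pi_i$ is primitive. Thus $\operatorname{sc}(F)\subseteq\operatorname{sc}(G)$, contradicting Eq. (6).

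*Step 3: finding a substitution.* Let $W$ be the non-empty set of all $n$ such that $F$ divides $\nabla_nh$, and let $R:=N\setminus W$. Then $\operatorname{sc}(F)\subseteq R$, because $\nabla_nh$ is non-zero and does not depend on block $n$.

Let $i\in W$ and $j\in\operatorname{sc}(\nabla_ih/F)$, and apply Step 1. By Eq. (5), the prime $F$ divides every product of an entry of $\nabla_iG$ and an entry of $C'$. By Eq. (6), it divides no non-zero entry of $\nabla_iG$. So it divides $C'$, and $j\in W$. We have shown that
$$\operatorname{sc}(\nabla_ih/F)\subseteq W\quad\text{for all }i\in W.$$

Choose $x_R$ with $F(x_R)\ne0$, and put $b:=h(\cdot,x_R)/F(x_R)$. Then $\nabla_ib=\nabla_ih/F$ for all $i\in W$. Hence $b$ is not constant, and $a:=h-Fb$ depends only on the variables in $R$. After an affine change of $b$, with matching changes to $a$ and to the scale of $F$, we are in the situation of Lemma 5.

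*Step 4: decomposing $h^*$.* If $|W|\ge2$, then $h^*$ has fewer than $|N|$ variables, and it decomposes by the induction hypothesis.

Suppose $W=\{i\}$. Then $\nabla_ih=F[b]$. So $\lambda_i$ is a constant multiple of $F$, and $F$ has a zero in $\Delta_N^\circ$.

We claim that $i\notin\operatorname{sc}(\pi_j)$ for all $j\in R$. Otherwise $\nabla_jh$ depends on block $i$, so $F$ depends on block $j$. By Lemma 7, there is an $r$ for which the vectors $\nabla_ih(x_j,r_{-ij})=F(x_j,r_{-ij})[b]$ do not lie on a ray. Then $h(\cdot,\cdot,r_{-ij})$ does not have type $j\to i$, contradicting Lemma 6.

For $t\in[0,1]$, choose $r_i\in\Delta_i$ with $r_i(b)=t$. By the claim,
$$\nabla_jh^*(t,p_R)=\lambda_j(r_i,p_R)\,\pi_j(p_R),$$
and these vectors lie on a line through the origin as $t$ varies. So the saddle-free gamble $h^*$ decomposes at $(b(p_W),p_R)$ by Lemma 3.

In both situations, Lemma 5 shows that $h$ decomposes at $p$. $\square$

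## 5 Independent Natural Extension

We can now prove our central result.

**Theorem 2 (Exact scope of factorisation).** *For a gamble $h$ on the finite product space $\mathscr X_N$, the following statements are equivalent:*

(i) *$\underline E_N(h)=\underline S_N(h)$ for all coherent marginals $\underline P_n$, $n\in N$;*

(ii) *this equality holds whenever at most two of the marginal credal sets are line segments and the others are singletons;*

(iii) *$h$ is saddle-free;*

(iv) *$h(\cdot,\cdot,p_{-ij})$ has type $i\to j$ or $j\to i$, for all $i\ne j$ and $p_{-ij}\in\Delta_{-ij}$;*

(v) *$h$ decomposes at every $p\in\Delta_N^\circ$.*

*Proof.* Clearly (i) implies (ii). Statements (iii) and (iv) are equivalent by Prop. 2, and imply (v) by Thm. 1.

(ii)⇒(iii). Suppose $p,i,j,u,v$ form a saddle. After rescaling, and changing the sign of $u$ if necessary, we may assume that $|u|\le p_i$, $|v|\le p_j$ and $\delta:=h(u,v,p_{-ij})>0$. Take as credal sets the segments $[p_i,p_i+u]$ and $[p_j,p_j+v]$, and the singletons $\{p_n\}$ for the other variables. The four extreme products give $h$ the values $h(p)$, $h(p)$, $h(p)$ and $h(p)+\delta$. So $\underline S_N(h)=h(p)$.

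Define
$$q(x):=\Big[p_i(x_i)p_j(x_j)+\frac{u(x_i)p_j(x_j)+p_i(x_i)v(x_j)-u(x_i)v(x_j)}4\Big]\prod_{n\ne i,j}p_n(x_n).$$
Its values sum to one. Each section in direction $i$ is a positive multiple of
$$\Big(p_j(x_j)+\frac{v(x_j)}4\Big)p_i+\frac{p_j(x_j)-v(x_j)}4\,u.$$
As $|v|\le p_j$, the second coefficient lies between zero and the first. So the section is a non-negative combination of $p_i$ and $p_i+u$. Direction $j$ is symmetric, and the sections in any other direction $n$ are non-negative multiples of $p_n$. Hence $q\in\mathscr M(\underline E_N)$ by Eq. (2), and
$$\underline E_N(h)\le q(h)=h(p)-\delta/4<\underline S_N(h).$$

(v)⇒(i). Fix the marginals and $0<\varepsilon<1$. Let $\mathscr M_n^\varepsilon\subseteq\Delta_n^\circ$ be obtained by mixing every element of $\mathscr M(\underline P_n)$ with the uniform mass function, giving the latter weight $\varepsilon$. Let $p$ minimise $h$ over $\times_{n\in N}\mathscr M_n^\varepsilon$, so that $h(p)=\underline S_N(U_\varepsilon h)$.

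Minimality in component $n$ says that the least expectation of $h_n^p$ over $\mathscr M_n^\varepsilon$ is zero. In other words, $\underline P_n(U_\varepsilon h_n^p)=0$. Applying $U_\varepsilon$ to Eq. (3) gives
$$U_\varepsilon h-h(p)=\sum_{n\in N}(U_\varepsilon\varphi_n)(U_\varepsilon h_n^p).$$
By Eq. (2), every $q\in\mathscr M(\underline E_N)$ gives each term on the right a non-negative expectation. Thus $\underline E_N(U_\varepsilon h)\ge\underline S_N(U_\varepsilon h)$. Letting $\varepsilon\to0$ gives $\underline E_N(h)\ge\underline S_N(h)$. The reverse inequality holds because products of elements of the $\mathscr M(\underline P_n)$ satisfy Eq. (2). $\square$

Since $-h$ is saddle-free whenever $h$ is, these statements are also equivalent to equality of the two *upper* previsions of $h$ for all marginals.

The theorem applies to groups of variables too. Let $N_1,\dots,N_m$ be disjoint non-empty subsets of $N$, and let $h$ be saddle-free as a gamble of the $m$ variables $X_{N_1},\dots,X_{N_m}$. Marginalisation, associativity and Thm. 2 give
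$$\underline E_N(h)=\min\{h(q_1,\dots,q_m)\colon q_k\in\mathscr M(\underline E_{N_k}),\ k=1,\dots,m\}.\tag{7}$$
For two groups, this is Eq. (1). For any number of groups, it leads to the following sharp extension of strong factorisation.

**Theorem 3 (Multi-affine factorisation).** *Let $N_1,\dots,N_m$ be disjoint non-empty subsets of $N$, let $f_k\in\mathscr L(\mathscr X_{N_k})$ be non-constant, and let $\Phi\colon\mathbb R^m\to\mathbb R$ be affine in each argument. Then*
$$\underline E_N\big(\Phi(f_1,\dots,f_m)\big)=\min\big\{\Phi(t)\colon t_k\in\{\underline E_N(f_k),\overline E_N(f_k)\},\ k=1,\dots,m\big\}\tag{8}$$
*holds for all coherent marginals if and only if there are no $k\ne l$ and no $t\in\times_{s=1}^m(\min f_s,\max f_s)$ with*
$$\partial_k\Phi(t)=\partial_l\Phi(t)=0\ne\partial_k\partial_l\Phi(t).\tag{9}$$

*Proof.* Put $h:=\Phi(f_1,\dots,f_m)$. For mass functions $q_k$ on the groups, $h(q_1,\dots,q_m)=\Phi(q_1(f_1),\dots,q_m(f_m))$. By the chain rule, a saddle in the group variables gives a solution of Eq. (9) in the open box. If there is none, Eq. (7) applies. It yields Eq. (8), because $\Phi$ attains its minimum over a closed box at a vertex.

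Conversely, let $t$ solve Eq. (9). Applying Lemma 4 to each $f_s$ and $t_s$, we obtain a saddle of $h$ in two of the original variables, $i\in N_k$ and $j\in N_l$. Take the marginals constructed in the proof of Thm. 2, for which $\underline E_N(h)<\underline S_N(h)$. Each group contains at most one non-linear marginal, so $\underline E_{N_s}=\underline S_{N_s}$ by associativity and [5, Props. 9 and 12]. The lower and upper previsions of each $f_s$ are therefore attained by products. Hence the right-hand side of Eq. (8) is at least $\underline S_N(h)$, and Eq. (8) fails. $\square$

Strong factorisation [5, Thm. 5] is the case $\Phi(t)=t_1t_2$ and $f_1\ge0$, where $\partial_2\Phi=t_1$ is positive on the open box. For any $\Phi$ of degree two, checking the condition amounts to at most $\binom m2$ linear feasibility problems.

The earlier factorisation rules all evaluate a gamble as an iterated lower prevision $\underline E_I(\underline E_O(h))$, where the inner term is the gamble $x_I\mapsto\underline E_O(h(x_I,\cdot))$. Our results reach beyond every such evaluation.

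**Example 1.** On $\{0,1\}^3$, let
$$h=2+5x+y-z-2xy-6xz+2yz+4xyz.$$
Its partial derivatives can vanish in the open unit cube only in the following regions:

| Derivative | Necessary condition for a zero |
|---|---|
| $\partial_xh=5-2y-6z+4yz$ | $y<1/2<z$ |
| $\partial_yh=1-2x+2z+4xz$ | $z<1/2<x$ |
| $\partial_zh=-1-6x+2y+4xy$ | $x<1/2<y$ |

These regions are pairwise disjoint, so $h$ is saddle-free and $\underline E_N(h)=\underline S_N(h)$ for all marginals.

Let each variable equal $1$ with a probability in $[1/20,1/10]$. On this box, $h$ increases in $x$ and $y$ and decreases in $z$. So the minimum is attained at $p=(1/20,1/20,1/10)$, and $\underline E_N(h)=2.176$.

Now let $I,O$ be any partition of the variables into non-empty sets. We have $\underline E_O(h(x_I,\cdot))\le h(x_I,p_O)$ for all $x_I$. For at least one $x_I$ the inequality is strict, because some derivative has the opposite sign from the one it has at $p$. For the three choices with $|I|=1$, use
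$$\partial_yh(1,\cdot,\tfrac1{10})<0,\qquad\partial_zh(\tfrac1{20},1,\cdot)>0,\qquad\partial_xh(\cdot,\tfrac1{20},1)<0.$$
For the three choices with $|I|=2$, use
$$\partial_yh(1,\cdot,0)<0,\qquad\partial_zh(0,1,\cdot)>0,\qquad\partial_xh(\cdot,0,1)<0.$$
Averaging over $x_I$ with the positive weights given by $p_I$, we find $\underline E_I(\underline E_O(h))<\underline E_N(h)$ in all six cases.

## 6 Factorisation and Independence

We finish with the opposite direction, from factorisation to independence. A coherent lower prevision $\underline P_N$ is *strongly factorising* if $\underline P_N(fg)=\underline P_N(f\underline P_N(g))$ for all disjoint proper subsets $I,O$ of $N$, all $0\le f\in\mathscr L(\mathscr X_I)$ and all $g\in\mathscr L(\mathscr X_O)$. It is *many-to-many independent* if it is coherent, in Walley's sense, with the family of all conditional lower previsions
$$\underline P_{O\cup I}(h|x_I):=\underline P_N(h(\cdot,x_I)),\qquad h\in\mathscr L(\mathscr X_{O\cup I}).$$

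In [5, Thm. 7], the first property is shown to imply the second provided that every value of every variable has positive upper probability. The general case is left open there. We settle it using independent perturbations, a device familiar from game theory [8].

**Theorem 4.** *Every strongly factorising coherent lower prevision $\underline P_N$ on $\mathscr L(\mathscr X_N)$, with $\mathscr X_N$ finite, is many-to-many independent.*

*Proof.* For $q\in\mathscr M(\underline P_N)$, the linear prevision $q^\varepsilon:=q\circ U_\varepsilon$ has a strictly positive mass function. It is thus coherent with the conditional previsions obtained from it by Bayes's rule. Along some sequence $\varepsilon\to0$, all these finitely many conditional previsions converge. Call their limits $Q_q(\cdot|x_I)$.

On finite spaces, each coherence inequality requires a maximum over a fixed finite set to be non-negative, so it survives limits. Hence $q$ and the $Q_q(\cdot|x_I)$ are coherent. Lower envelopes of coherent families are coherent [10, Thm. 7.1.6]. It therefore suffices to show, for $g\in\mathscr L(\mathscr X_O)$ and $x_I\in\mathscr X_I$, that
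$$\min_{q\in\mathscr M(\underline P_N)}Q_q(g|x_I)=\underline P_N(g).$$

We have
$$q^\varepsilon(g|x_I)=\frac{q(f_\varepsilon\,U_\varepsilon g)}{q(f_\varepsilon)},\qquad f_\varepsilon:=\prod_{i\in I}\Big[(1-\varepsilon)\mathbb I_{\{x_i\}}+\frac{\varepsilon}{|\mathscr X_i|}\Big].\tag{10}$$
Strong factorisation gives $\underline P_N(f_\varepsilon[U_\varepsilon g-\underline P_N(U_\varepsilon g)])=0$. So the quotient is at least $\underline P_N(U_\varepsilon g)$, and in the limit $Q_q(g|x_I)\ge\underline P_N(g)$.

To see that this bound is attained, put $J:=\{i\in I\colon\overline P_N(\{x_i\})>0\}$ and $f:=\prod_{i\in J}\mathbb I_{\{x_i\}}$, with $f=1$ if $J$ is empty. Repeated use of strong factorisation gives $\overline P_N(f)=\prod_{i\in J}\overline P_N(\{x_i\})>0$. Choose $q\in\mathscr M(\underline P_N)$ attaining
$$\underline P_N\big(f[g-\underline P_N(g)-1]\big)=\underline P_N(-f)=-\overline P_N(f).$$
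Then
$$0\le q\big(f[g-\underline P_N(g)]\big)=q(f)-\overline P_N(f)\le0.$$
So $q(f)>0$ and $q(fg)/q(f)=\underline P_N(g)$.

For $i\in I\setminus J$, the corresponding factor of $f_\varepsilon$ is $q$-almost surely constant, and cancels in Eq. (10). The product of the remaining factors tends to $f$. Hence $Q_q(g|x_I)=q(fg)/q(f)=\underline P_N(g)$. $\square$

## 7 Conclusions

For finitely many finite-valued variables, epistemic and strong independence assign the same lower prevision to a gamble, whatever the marginals, exactly when the gamble is saddle-free. If they can disagree on it at all, they already do so with just two imprecise marginals, each a line segment. Strong factorisation is one instance of the resulting criterion, which also covers gambles that admit no order of elimination. In the other direction, strong factorisation implies many-to-many independence even when some values have upper probability zero.

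Our characterisation concerns equality for all marginals. For particular marginals, the two products may also agree on gambles that have saddles. We have not addressed infinite spaces, nor the complexity of recognising saddle-free gambles in general.

## References

1. Ämin Baumeler, Fabio Costa, Timothy C. Ralph, Stefan Wolf, and Magdalena Zych. Reversible time travel with freedom of choice. *Classical and Quantum Gravity*, 36:224002, 2019.
2. Ämin Baumeler and Stefan Wolf. The space of logically consistent classical processes without causal order. *New Journal of Physics*, 18:013036, 2016.
3. Jasper De Bock. Independent natural extension for infinite spaces: Williams-coherence to the rescue. arXiv:1701.07295, 2017. Extended version: arXiv:1805.01139, 2018.
4. Gert de Cooman and Enrique Miranda. Irrelevant and independent natural extension for sets of desirable gambles. *Journal of Artificial Intelligence Research*, 45:601–640, 2012.
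5. Gert de Cooman, Enrique Miranda, and Marco Zaffalon. Independent natural extension. In *Proceedings of IPMU 2010*. Springer, 2010.
6. Gert de Cooman, Enrique Miranda, and Marco Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.
7. Theodore E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.
8. David M. Kreps and Robert Wilson. Sequential equilibria. *Econometrica*, 50:863–894, 1982.
9. Amir Shpilka and Ilya Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. In *Proceedings of ICALP 2010*. Springer, 2010.
10. Peter Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
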